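\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\spn}{span}
\title{\normalsize\bf A quasi-polynomial time $(17/5+\eps)$-approximation algorithm\\ for the restricted Santa Claus problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the restricted Santa Claus problem every job has a size and a set of eligible machines, and the jobs are to be allocated so that the smallest total size on a machine is as large as possible. A topological argument shows that the optimum can be estimated within a factor $3.4+\eps$, but it gives no efficient way to find an allocation. The best published guarantee for finding one, in polynomial or quasi-polynomial time, is $4+\eps$.

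For every fixed $\eps>0$ we give a deterministic $(3.4+\eps)$-approximation algorithm that runs in quasi-polynomial time. We also consider the Extended Assignment Program, in which one machine is selected from each cluster and the jobs are divisible. For it we obtain the ratio $5/2+\eps$ in polynomial time, improving on $3+\eps$. Both guarantees are relative to the true optimum, not to a linear program. The algorithms replace the single bundles of an alternating tree by exchanges of constant size, chosen so that each has many blockers until it can be carried out.
\end{abstract}

\section{Introduction}
For max-min allocation problems it is often easier to show that a good allocation exists than to find one. The standard example is the restricted Santa Claus problem, stated in Figure~\ref{fig:problem}. Bez\'akov\'a and Dani \cite{BD} showed that it is NP-hard to approximate within any factor below $2$.

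\begin{figure}[ht]
\fbox{\begin{minipage}{0.97\textwidth}
\begin{tabular}{lp{13.3cm}}
\textit{Input:} & $m$ machines and $n$ jobs. Job $j$ has an integer size $p_j>0$ and a set of machines on which it is eligible.\\
\textit{Output:} & An allocation of jobs to eligible machines that maximises the smallest total size on a machine. The optimal value is $\OPT$.
\end{tabular}
\end{minipage}}
\caption{The restricted Santa Claus problem}\label{fig:problem}
\end{figure}

Bansal and Sviridenko \cite{BS} introduced the configuration LP for this problem, together with a method for grouping the machines into clusters. Feige \cite{Feige} proved that the LP has constant integrality gap, and Haeupler, Saha and Srinivasan \cite{HSS} made his proof constructive. Asadpour, Feige and Saberi \cite{AFS} bounded the gap by $4$ using the alternating trees of Haxell \cite{Haxell}. Pol\'a\v{c}ek and Svensson \cite{PS} attained the ratio $4+\eps$ in quasi-polynomial time. Annamalai, Kalaitzis and Svensson \cite{AKS} obtained $12.33$ in polynomial time. Cheng and Mao \cite{CM} and Davies, Rothvoss and Zhang \cite{DRZ} improved this to $4+\eps$.

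The bounds on the integrality gap went below $4$. Sharper analyses of the alternating tree gave $3.834$ \cite{JR} and $3.808$ \cite{CM}. Haxell and Szab\'o \cite{HS} proved $3.534$ by topological methods, and Boehmer and Huang \cite{BH} recently reached $3.4$. Each bound allows $\OPT$ to be estimated in polynomial time, but none of these proofs comes with an efficient algorithm for finding the allocation.

Our starting point is the work of Anil Kumar and Narayanaswamy \cite{AN}, which also aims to turn existence into an algorithm. It isolates the task of selecting one machine from each cluster to receive the small jobs. For a partition of the machines into clusters $D$, this is the bilinear \emph{Extended Assignment Program} (EAP):
\[
\max z \quad\text{subject to}\quad \sum_{i\in D}s_i\sum_j p_{ij}y_{ij}\ge z\ \ \forall D,\qquad \sum_{i\in D}s_i=1\ \ \forall D,\qquad \sum_i y_{ij}\le 1\ \ \forall j,\qquad s,y\ge0.
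\]
Here $p_{ij}=p_j$ if $j$ is eligible on $i$, and $p_{ij}=0$ otherwise. As observed in \cite{AN}, averaging shows that $s$ may be taken integral. We do not use the vector program proposed there, since it prescribes the dimension of its vectors, which semidefinite programming does not enforce. The matroid theorem of \cite{DRZ} gives a $(3+\eps)$-approximation for the EAP.

\subsection{Our Results}
Our main result finds an allocation with the ratio that \cite{BH} obtains for estimation.

\begin{theorem}\label{thm:main}
For every fixed $\eps>0$ there is a deterministic $(17/5+\eps)$-approximation algorithm for the restricted Santa Claus problem whose running time is $m^{O(\log m)}$ times a polynomial in the input length.
\end{theorem}

\begin{theorem}\label{thm:eap}
For every fixed $\eps>0$ there is a deterministic polynomial time $(5/2+\eps)$-approximation algorithm for the Extended Assignment Program.
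\end{theorem}

An alternating tree reserves jobs for the bundles that it wants to insert. It can grow as long as the reserved amount is small compared with the number of machines that block those bundles. The bad case is a bundle with a single blocker. We avoid it as follows.
\begin{enumerate}
\item We add a \emph{gadget} instead of a bundle. A gadget also names new bundles for the blockers, for their blockers, and so on to a large constant depth. It has many blockers until it can be carried out, however they leave in the meantime (Lemma~\ref{lem:many}).
\item The machines of a gadget move simultaneously, so they may rely on each other's jobs. Almost all of them choose from a set nearly as large as an optimal bundle. This lets us reserve very little (Lemma~\ref{lem:plan}).
\item An optimal allocation contains many gadgets (Lemma~\ref{lem:exist}), and gadgets can be found by enumeration and dynamic programming.
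\end{enumerate}
Levels of growing size come from \cite{PS}, updates in batches from \cite{AKS}, and the matroid description of big jobs from \cite{DRZ}. Weights that are not proportional to size are used in \cite{JR,CM,BH}. Comparing exchanges of bounded size with an optimum is classical in set packing \cite{HuS}.

The results have three limitations. Theorem~\ref{thm:main} does not give polynomial time. The exponents in both theorems grow extremely fast as $\eps\to0$. The analysis uses an integral optimum, so it gives no new bound on the integrality gap.

\subsection{Organisation of the paper}
Section~\ref{sec:prelim} sets up the matroid of big jobs and the weights of small jobs. Section~\ref{sec:main} gives an outline, develops the gadgets and proves Theorem~\ref{thm:main}. Section~\ref{sec:cluster} proves Theorem~\ref{thm:eap}, and Section~\ref{sec:end} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}
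\subsection{Big jobs, small jobs and states}\label{sec:states}
Fix $\eps\le1/10$ with $1/\eps$ an integer, and put $\tau=17/5$. Given a guess $T$ for $\OPT$, scale the sizes so that $T=\tau+6\eps$. A job is \emph{big} if its size is at least $1$ and \emph{small} otherwise. Round small sizes down to multiples of $\eps/n$ and discard jobs of size zero. If the guess is at most $\OPT$, an allocation of value at least $\tau+5\eps$ remains. We look for one of value $1-\eps$.

For a function $x$ on jobs we write $x(A)=\sum_{j\in A}x_j$, and we call $p(A)$ the \emph{size} of $A$. A set of small jobs is \emph{lean} if each of its proper subsets has size less than $1$.

A \emph{base} is the set of machines missed by a maximum matching between machines and eligible big jobs. These sets are the bases of a matroid, the dual of a transversal matroid. The machines that receive big jobs in an allocation can all be covered by one maximum matching. Hence a guess that is at most $\OPT$ implies the following.
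\begin{enumerate}[label=(A)]
\item There are a base $O$ and disjoint sets $O_i$ $(i\in O)$ of small jobs, with $O_i$ eligible on $i$ and $\tau+5\eps\le p(O_i)\le5$.
\end{enumerate}

A \emph{state} consists of a base $S$, whose members are called \emph{players}, and disjoint lean \emph{bundles} $M_f$ $(f\in S)$, with $M_f$ eligible on $f$. Each bundle has size at least $1-\eps$ or is empty. In the second case its player is \emph{hungry}. A small job in no bundle is \emph{free}. A player $g$ \emph{holds} the jobs in $M_g$, and holds the amount $p(M_g\cap A)$ of a set $A$. A state without hungry players gives the desired allocation, since the other machines can be matched to big jobs.

\subsection{Exchanges between bases}
A machine $e$ is \emph{adjacent} to a player $f$ if $S-f+e$ is a base; we allow $e=f$. It is adjacent to $A\subseteq S$ if it is adjacent to some member of $A$. Equivalently, $e\notin\spn(S\setminus A)$.

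\begin{lemma}\label{lem:span}
Let $A,J\subseteq S$ be disjoint, and let $S'=(S\setminus J)\cup E$ be a base, where no machine of $E$ is adjacent to $A$. Then $\spn(S'\setminus A)=\spn(S\setminus A)$.
\end{lemma}
\begin{proof}
The set $S'\setminus A$ is independent, lies in $\spn(S\setminus A)$ and has $|S\setminus A|$ elements.
\end{proof}

\begin{definition}
Let $V\subseteq S$. A family of pairs $(f,e_f)$, $f\in V$, is \emph{robust} at $S$ if $V=\emptyset$ or the following hold.
\begin{enumerate}[label=(R\arabic*)]
\item $(S\setminus J)\cup\{e_f:f\in J\}$ is a base for every $J\subseteq V$.
\item Deleting any one pair leaves a family that is robust at $S$.
\item For every machine $e$ adjacent to $V$ there is $g\in V$ such that $S-g+e$ is a base at which the pairs of $V-g$ are robust.
\end{enumerate}
\end{definition}

Robustness depends on $S$ only through the contraction of the matroid by $\spn(S\setminus V)$. It can be tested in polynomial time when $|V|$ is bounded. If $e=e_f$ in (R3), then necessarily $g=f$.

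\begin{lemma}\label{lem:paths}
For any two bases $S$ and $O$ there is a bijection $\sigma:S\to O$ such that the pairs $(f,\sigma(f))$, $f\in V$, are robust at $S$ for every $V\subseteq S$.
\end{lemma}
\begin{proof}
Take maximum matchings missing $S$ and $O$. Their symmetric difference contains disjoint alternating paths from $S\setminus O$ onto $O\setminus S$. Together with the trivial paths on $S\cap O$, they define $\sigma$.

We show by induction on $|V|$ that pairs joined by disjoint alternating paths are robust. Flipping paths gives (R1), and (R2) follows by induction. For (R3), take an alternating path from $V$ to $e$. Let $y$ be its last vertex on one of the given paths, say that of $g$. Then $y$ is a machine, because on both paths a job is followed by its mate. Follow the path of $g$ up to $y$ and continue to $e$. Flipping this path yields the base $S-g+e$ and leaves the other paths intact.
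\end{proof}

\subsection{Weights of small jobs}
For a small job $j$ define
\[
c_j=\min\{1,\,2.5\,p_j\},\qquad w_j=5p_j+c_j,\qquad u_j=1.5\,c_j .
\]
Reserving $j$ will cost $w_j$, and every blocker will have a budget of about $15$. The quantity $u_j$ is a share of the budget that the holder of $j$ does not need for its own bundle. A player is \emph{heavy} if its bundle consists of two jobs, both of size more than $0.7$.

\begin{lemma}\label{lem:weights}
\begin{enumerate}[label=(\alph*)]
\item $5p_j\le w_j\le10p_j$ and $0\le u_j\le5p_j$.
\item If $x\ge0$ and $p(A)\ge\tau-1+x$, then $w(A)\ge15+5x$.
\item If $A$ is lean, then $w(A)+u(A)\le15$.
\item $w(M_f)\le12$ for every player $f$, and $w(M_f)\le10.5$ unless $f$ is heavy.
\item If $p(A)\ge1.4$ then $c(A)\ge2$. If $p(A)\ge2.4$ then $c(A)\ge3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. If $A$ has $k$ jobs of size at least $0.4$, then $c(A)\ge k+2.5\max\{0,p(A)-k\}$. This gives (e), and (e) gives (b).

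A lean set with $k\ge2$ jobs has size less than $k/(k-1)$. So $(p(A),c(A))$ is at most $(2,2)$ if $k\le2$, at most $(3/2,3)$ if $k=3$, and at most $(4/3,10/3)$ if $k\ge4$. In each case $5p(A)+2.5c(A)\le15$, and $w(A)$ is at most $12$, $10.5$ and $10$ respectively. A single job has weight at most $6$, and a pair containing a job of size at most $0.7$ has weight at most $10.5$. This proves (c) and (d).
\end{proof}

\section{Gadgets that pay for their reservations}\label{sec:main}
\subsection{Algorithm Outline}
A \emph{context} is a pair $(B,W)$, where $B$ is a nonempty set of players and $W$ is a set of small jobs containing their bundles. We wish to replace players of $B$ without using jobs of $W$. The algorithm starts from any base, with all players hungry, and works as follows.
\begin{enumerate}
\item Begin with the context consisting of the hungry players and $W=\emptyset$.
\item Find a gadget for the context. One exists as long as $w(W)$ is not much more than $15|B|$ (Section~\ref{sec:exist}).
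\item If the gadget cannot be carried out yet, add its blockers to $B$ and its reserved jobs to $W$. This preserves the bound on $w(W)$ (Section~\ref{sec:plans}).
\item Otherwise carry it out. This replaces a hungry player or a blocker of an earlier gadget, and later gadgets are discarded (Section~\ref{sec:search}).
\end{enumerate}

\subsection{Forming the gadgets}
For an integer $t\ge1$ put $\Lambda(t)=200t/\eps$ and $\kappa(t)=\eps/\Lambda(t)$.

\begin{definition}
A \emph{gadget} for $(B,W)$ has a parameter $t$, with $\Lambda=\Lambda(t)$ and $\kappa=\kappa(t)$, and a set $V\subseteq S\setminus B$ of \emph{inner} players. Its \emph{nodes} are the inner players and a \emph{root} $0$. Each node $f$ has a machine $e_f$, a set $C_f$ of small jobs eligible on $e_f$, a \emph{target} $T_f\subseteq C_f$ and a label $d_f\in\{0,\dots,\Lambda\}$. We require the following.
\begin{enumerate}[label=(G\arabic*)]
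\item The machine $e_0$ is adjacent to $B$, and no $e_f$ with $f\in V$ is adjacent to $B$. The pairs $(f,e_f)$, $f\in V$, are robust.
\item The sets $C_f$ have size at most $5$ and are disjoint from each other and from $W$. Every target is lean and has size at least $1$. Every inner player holds a job of some target.
\item Every node is \emph{full}, meaning $p(C_f)\ge\tau$, or \emph{short}, meaning $C_f=T_f$. The root is short, and at most $t$ nodes are short.
\item $d_0=0$, and $d_g\le d_f+1$ whenever $g\in V$ holds at least $\kappa$ of $C_f$.
\item If $d_f<\Lambda$, then every player outside $V$ holds less than $\kappa$ of $T_f$.
\end{enumerate}
\end{definition}

A gadget is \emph{ready} if there is $J\subseteq V$ such that, for every $f\in J\cup\{0\}$, the jobs of $T_f$ that are free or held by $J$ have total size at least $1-\eps$. To \emph{execute} it, we replace $J$ by $\{e_f:f\in J\}$ and then replace a player of $B$ by $e_0$. The second step is possible by Lemma~\ref{lem:span}. The jobs just described are the new bundles.

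\begin{lemma}\label{lem:many}
If a gadget is not ready, then $|V|\ge\Lambda/2$, or there is a node $f$ with $d_f<\Lambda$ such that the players outside $V$ together hold more than $\eps/2$ of $T_f$.
\end{lemma}
\begin{proof}
Suppose that $|V|<\Lambda/2$. Draw an arc from $f$ to $g\in V$ when $g$ holds at least $\kappa$ of $T_f$. Let $J$ be the set of inner players reachable from the root. By (G4), all labels on $J$ are at most $|V|<\Lambda$. Since the gadget is not ready, some $f\in J\cup\{0\}$ has more than $\eps$ of its target held by players outside $J$. The players of $V\setminus J$ hold at most $\kappa|V|<\eps/2$ of it.
\end{proof}

\subsection{Choosing the jobs to reserve}\label{sec:plans}
Partition $C_f$ into the set $F_f$ of free jobs, the set $I_f$ of jobs held by inner players, and the set $X_f$ of jobs held by other players. A \emph{plan} for $f$ is a pair $F'_f\subseteq F_f$, $X'_f\subseteq X_f$ of one of two kinds.
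\begin{itemize}
\item The \emph{open} plan has $F'_f=F_f$ and $X'_f=X_f$.
\item A \emph{closed} plan has $T_f\subseteq F'_f\cup I_f$, and $p(F'_f)+p_j\ge1$ for every $j\in X'_f$.
\end{itemize}
We shall reserve $F'_f$ and ask the holders of $X'_f$ to leave. Under an open plan we keep whatever they vacate. Under a closed plan a single departure frees a whole bundle. Let $b_f$ be the number of heavy inner players that hold a job of $T_f$. A plan is \emph{cheap} if
\begin{equation}\label{eq:cheap}
w(F'_f)-u(X'_f)\le4.5-1.5\,b_f .
\end{equation}

\begin{lemma}\label{lem:plan}
Let $f$ be a full node with $p(F_f)<1$. Either its open plan is cheap, or we can find in polynomial time a new target inside $F_f\cup I_f$ and a cheap closed plan for it.
\end{lemma}
\begin{proof}
We omit the index $f$. If $p(I)\ge1$, take a target inside $I$ and $F'=X'=\emptyset$. A lean set has at most two jobs of size above $0.7$, so $b\le2$ and the plan is cheap.

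Now let $p(I)<1$. Then $b\le1$ for every choice of target, and $p(X)>1.4$, so $c(X)\ge2$. Since $w_j\le7.5p_j$, we have $w(F)<7.5$. Hence the open plan is cheap if $c(X)\ge3$. It is also cheap if $p(I)\le0.7$, because then $b=0$.

We may therefore assume that $c(X)<3$ and that $a=1-p(I)$ lies in $(0,0.3)$. Put $\varphi=p(F)$, so that $p(X)\ge2.4+a-\varphi$. It suffices to find a plan with $w(F')-u(X')\le3$. Note that $F'\cup I$ contains a target whenever $p(F')\ge a$. The set $X$ has one or two jobs of size at least $0.4$. Call them $j_1$ and, if present, $j_2$, with $p_{j_1}\ge p_{j_2}$. Put
\[
\delta_i=1-p_{j_i},\qquad \theta_i=\max\{a,\delta_i\}\le0.6 .
\]
If $p(F')\ge\theta_1$, then $X'=\{j_1\}$ gives a closed plan with $u(X')=1.5$. If $p(F')\ge\theta_2$, then $X'=\{j_1,j_2\}$ gives one with $u(X')=3$.

\emph{Case 1: $j_2$ is present.} The rest of $X$ has size less than $0.4$, so $a+\delta_1+\delta_2<\varphi$. Let $F_2\subseteq F$ be inclusion-minimal with $p(F_2)\ge\theta_2$. If $F_2$ is a single job or has size at most $0.8$, then $w(F_2)\le6$ and we take $F'=F_2$.

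Otherwise pick $j\in F_2$. Minimality gives $p_j<\theta_2$ and $0.8<\theta_2+p_j$. Thus $p_j>0.2$ and $\theta_2>0.4$. It follows that $\theta_2=\delta_2$ and $\theta_1+\theta_2<\varphi$. If $p_j\ge\theta_1$, take $F'=\{j\}$, which has weight less than $4$. If $p_j<\theta_1$, take $F'=F-j$. Its size lies between $\theta_2$ and $0.8$, so its weight is at most $6$.

\emph{Case 2: $j_2$ is absent.} Put $r=p(X-j_1)$. Then $c(X)=1+2.5r$ and
\[
1.4+\theta_1-\varphi\le r<0.8 ,
\]
so $\theta_1<\varphi-0.6<0.4$. If $F$ has a job with size in $[\theta_1,0.7]$, it serves as $F'$, with weight at most $4.5$. If $F$ has a job with size in $[0.3,0.4]$, it serves as $F'$ with $X'=\emptyset$, since its weight is at most $3$.

Otherwise every job of $F$ has size above $0.7$ or below $\min\{\theta_1,0.3\}$. Suppose that the jobs of the second kind have total size at least $\theta_1$, and let $F'$ be a minimal set of them with this property. Either $F'$ has two jobs, or it has at least three and size less than $1.5\,\theta_1$. In both cases $p(F')<0.6$, so $w(F')\le4.5$.

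In the remaining case $F$ consists of one job of size $y>0.7$ and further jobs of total size less than $\theta_1$. Then $r>1.4-y$, and
\[
w(F)-u(X)\le 5y+1+7.5(1-y)-1.5-3.75(1.4-y)=1.75+1.25y\le3 .
\]
So the open plan is cheap.
\end{proof}

A gadget is \emph{settled} if every short node has its open plan and every full node has a cheap plan. To \emph{settle} a gadget, we repeatedly use the first of the following rules that applies.
\begin{enumerate}[label=(S\arabic*)]
\item If an inner node has $p(F_f)\ge1$, replace the player $f$ by $e_f$, give it a bundle inside $F_f$, and delete the node.
\item If an inner player holds no job of any target, delete its node.
\item Give the short nodes their open plans and apply Lemma~\ref{lem:plan} to the full nodes. Stop, unless (S2) now applies.
\end{enumerate}
Robustness is preserved, by (R2) and (R3). Conditions (G4) and (G5) are preserved, because a deleted player holds no job of a remaining target and a new target has no holders outside $V$. So the result is a settled gadget.

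The set $B(\Gamma)$ of \emph{blockers} of a settled gadget $\Gamma$ consists of $V$ and the holders of the jobs in the sets $X'_f$. The latter are called \emph{outer} blockers. The \emph{reserved set} $W(\Gamma)$ consists of the sets $F'_f$ and the bundles of all blockers. It contains every target, and it contains $C_f$ whenever the plan of $f$ is open.

\begin{lemma}\label{lem:pay}
A settled gadget satisfies $w(W(\Gamma))\le15|B(\Gamma)|+15t$. If it is not ready, then $|B(\Gamma)|\ge\Lambda/2$ and $w(W(\Gamma))\le(15+\eps)|B(\Gamma)|$.
\end{lemma}
\begin{proof}
Every heavy inner player is counted by some $b_f$. So the inner bundles weigh at most $10.5|V|+1.5\sum_f b_f$. A short node has $w(F'_f)+1.5b_f\le w(T_f)\le15$. Adding \eqref{eq:cheap} over the at most $|V|$ full nodes, we get
\begin{equation}\label{eq:inner}
\sum_{f\in V}w(M_f)+\sum_f w(F'_f)\le15|V|+15t+\sum_f u(X'_f).
\end{equation}
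The sets $X'_f$ are disjoint and lie in the bundles of the outer blockers. Each of those bundles has $w+u\le15$, which gives the first claim.

Every holder of a target job is a blocker. If the gadget is not ready, Lemma~\ref{lem:many} and (G5) therefore give at least $\min\{\Lambda/2,\eps/(2\kappa)\}=\Lambda/2$ blockers. Finally, $15t\le\eps\Lambda/2$.
\end{proof}

Suppose now that the state changes, but no job of $W(\Gamma)$ is put into a new bundle. A blocker that is replaced or gets a new bundle is \emph{released}, and its old jobs become free. We then \emph{update} $\Gamma$ as follows. Delete the nodes of the released inner players. If there are none and (S1) does not apply, keep the closed plans, recompute the open plans, and apply Lemma~\ref{lem:plan} to the full nodes with open plans. If (S2) does not apply after this, the update is \emph{minor}. In every other case it is \emph{major}, and we finish it by settling the gadget.

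\begin{lemma}\label{lem:update}
Suppose that the remaining pairs are robust in the new state. Then the updated gadget is settled and satisfies (G2)--(G5). A minor update removes the released players from $B(\Gamma)$ and adds nothing to $B(\Gamma)$ or $W(\Gamma)$. A major update deletes at least one node.
\end{lemma}
\begin{proof}
The remaining inner players keep their bundles, and nobody acquires a target job. So (G4) and (G5) persist. If a released player held a job in the set $X'_f$ of a closed plan, then (S1) applies. Hence closed plans stay valid and cheap in a minor update. For an open plan all of $C_f$ was reserved, so $X_f$ can only have lost jobs. The claims follow.
\end{proof}

\subsection{Existence and computation of gadgets}\label{sec:exist}
Assume (A), and let $\mu(B)$ be the number of machines of $O$ adjacent to $B$. Lemma~\ref{lem:paths} gives $\mu(B)\ge|B|$.

\begin{lemma}\label{lem:exist}
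There are constants $t^*$ and $K$, depending only on $\eps$, with the following property. If (A) holds and the context satisfies $w(W)\le(15+3\eps)|B|$, then at least $\eps\mu(B)/2$ machines of $O$ are the root machine $e_0$ of a gadget with $t\le t^*$ and at most $K$ nodes.
\end{lemma}
\begin{proof}
Take $\sigma$ from Lemma~\ref{lem:paths}. Let $R\subseteq O$ be the set of machines adjacent to $B$, and put $\mu=|R|$. Note that $\sigma(B)\subseteq R$. Let $W^+$ be the union of $W$ and the bundles of $\sigma^{-1}(R)$, so that $w(W^+)\le(15+3\eps)\mu$. Put $A_i=O_i\setminus W^+$. For $U\subseteq O$ let $M(U)$ be the union of the bundles of $\sigma^{-1}(U\setminus R)$.

Say that $i\in O$ is \emph{stuck on} $U$ if $p(A_i\setminus M(U))<1+\eps$. In that case the part of $O_i$ inside $W^+\cup M(U)$ has size more than $\tau-1+4\eps$, and hence weight at least $15+20\eps$. The sets $O_i$ are disjoint, so
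\begin{equation}\label{eq:stuck}
(15+20\eps)\,\bigl|\{i: i\text{ is stuck on }U\}\bigr|\le(15+3\eps)\mu+15\,|U\setminus R| .
\end{equation}

\emph{Step 1: all but $O(\mu)$ machines can be full nodes.} Start with $R$ and all $i$ with $p(A_i)<\tau$. Each of the latter has $w(O_i\cap W^+)>25\eps$, so the starting set has at most $\mu/\eps$ members. Keep adding machines that are stuck on the current set, and call the final set $U_0$. By \eqref{eq:stuck},
\[
(15+20\eps)(|U_0|-\mu/\eps)\le(15+3\eps)\mu+15|U_0| ,
\]
which gives $|U_0|\le\mu/\eps^2$. For $i\notin U_0$ put $C_i=A_i$ and choose a target $T_i\subseteq A_i\setminus M(U_0)$.

\emph{Step 2: choosing the parameter.} Put $h_0=4/\eps^3$ and $t_0=1$. Write $\kappa_s=\kappa(t_s)$, and define
\[
t_s=(1+5/\kappa_{s-1})^{h_0}\qquad(1\le s\le20/\eps^4).
\]
Let $t^*$ be the last of these numbers. Call a player \emph{intermediate} for $(i,s)$ if the amount it holds of $A_i$ lies in $[\kappa_s,\kappa_{s-1})$. Call $i$ \emph{spoiled} at $s$ if these players together hold more than $\eps$ of $A_i$. Each $i$ is spoiled at fewer than $5/\eps$ values of $s$. So we can fix an $s$ at which at most $\eps\mu/4$ members of $U_0$ are spoiled.

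\emph{Step 3: many roots leave $U_0$ in a bounded number of steps.} Let $U_{k+1}$ consist of the members of $U_k$ that are spoiled or stuck on $U_k$. Some $h<h_0$ has $|U_h\setminus U_{h+1}|\le\eps\mu/4$. All but $\eps\mu/2$ members of $U_h$ are then stuck on $U_h$, and \eqref{eq:stuck} gives
\[
|U_h\cap R|\le\frac{\eps\mu}2+\frac{15+3\eps}{15+20\eps}\,\mu\le\Bigl(1-\frac\eps2\Bigr)\mu .
\]
A machine $i\in U_k\setminus U_{k+1}$ is neither spoiled nor stuck on $U_k$. So we can choose a target $T_i\subseteq A_i\setminus M(U_k)$ that avoids the bundles of its intermediate players. We put $C_i=T_i$.

\emph{Step 4: assembling the gadget.} Fix $e_0\in R\setminus U_h$. Let $Z_0$ be the smallest set that contains $e_0$ and has the following property: if $i\in Z_0\cap U_0$ and $g$ holds at least $\kappa_s$ of $T_i$, then $\sigma(g)\in Z_0$. Such a $g$ is not intermediate, so there are at most $5/\kappa_{s-1}$ of them for each $i$. Moreover, $\sigma(g)\notin U_k$ when $i\in U_k\setminus U_{k+1}$. The construction therefore ends within $h_0$ generations, and $|Z_0|\le t_s$.

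For $d=1,\dots,\Lambda(t_s)$, let $Z_d$ consist of the machines $\sigma(g)\notin U_0$, not chosen before, such that $g$ holds at least $\kappa_s$ of $C_i$ for some $i\in Z_{d-1}$. Give label $d$ to the members of $Z_d$. The machine $e_0$ is the root machine. Every other chosen machine $i$ is the machine of the inner player $\sigma^{-1}(i)$. Each node has the set $C_i$ and the target $T_i$ of its machine.

No set $C_i$ meets $W^+$, so the only chosen machine in $R$ is $e_0$. With Lemma~\ref{lem:paths} this gives (G1). All short nodes lie in $Z_0$, which gives (G3) with $t=t_s$. Condition (G4) holds by the choice of the $Z_d$ if $\sigma(g)\notin U_0$, and otherwise because $g$ has label $0$. Condition (G5) holds for short nodes by the choice of $Z_0$, and for full nodes because their targets avoid $M(U_0)$. Applying (S2) as often as possible gives (G2). There are at most $t_s(1+5/\kappa_s)^{\Lambda(t_s)}$ nodes, and we let $K$ be the largest of these bounds.
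\end{proof}

From now on all gadgets have $t\le t^*$ and at most $K$ nodes.

\begin{lemma}\label{lem:find}
Given a context and a machine $e_0$, we can in polynomial time find a gadget with root machine $e_0$ or decide that there is none.
\end{lemma}
\begin{proof}
Enumerate $t$, the inner players, their machines, the labels and the set of short nodes, and test (G1). To find the sets $T_f\subseteq C_f$, use dynamic programming over the small jobs outside $W$, grouped by holder. For each node record the current sizes of $C_f$ and $T_f$, and the parts of these sizes that come from the current holder. These are at most $4K$ multiples of $\eps/n$ in $[0,5]$. They suffice to enforce the size bounds, (G4) and (G5). Finally shrink the targets to lean sets, keeping $C_f=T_f$ at short nodes, and apply (S2) as often as possible.
\end{proof}

\subsection{Running the local search}\label{sec:search}
The algorithm works in phases, each of which removes one hungry player. A phase maintains a list of gadgets, initially empty. Each gadget has a \emph{level} between $1$ and $L=1+\lceil(2/\eps)\ln m\rceil$. It also has an \emph{age}, the number of major updates it has undergone, which is less than $K$. Gadgets with the same level and age form a \emph{class}. The list is sorted by increasing level, and within a level by decreasing age.

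Let $B_\ell$ consist of the hungry players and the blockers of the gadgets of level at most $\ell$. Let $W_\ell$ be the union of the reserved sets of those gadgets. A level $\ell\ge1$ is \emph{saturated} if the context $(B_\ell,W_\ell)$ has no gadget whose root machine is adjacent to $B_{\ell-1}$.

We arrange the players of $B_L$ in a sequence of \emph{groups}. The hungry players form the first group. Each class in turn then contributes the inner sets $V$ of its gadgets, in list order, followed by one group containing all of its outer blockers. One iteration is as follows.
\begin{enumerate}
\item Find the first unsaturated level $\ell\le L$. If there is none, reject the guess. Otherwise delete the levels above $\ell$. Append a gadget that witnesses that $\ell$ is unsaturated, with level $\ell$ and age $0$, and settle it. It is the \emph{current} gadget.
\item While the current gadget is ready, do the following.
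\begin{enumerate}
\item Remove its level and all higher levels from the list, and execute it. The player $g$ replaced by $e_0$ is taken from the first group adjacent to $e_0$. If that group is an inner set, choose $g$ by (R3).
\item If $g$ was hungry, end the phase.
\item Otherwise the gadget with blocker $g$ becomes current. Delete all later classes and update this gadget. If the update is major, delete the other gadgets of its class before settling it, and increase its age.
\end{enumerate}
\end{enumerate}

\begin{lemma}\label{lem:inv}
Between iterations, the blocker sets are disjoint and every listed gadget has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It is settled and not ready. It satisfies (G2)--(G5), with $W$ the union of the reserved sets of the earlier gadgets.
\item Its pairs are robust, and the machines of its inner nodes are not adjacent to any group that precedes its inner set.
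\item If its level is $\ell$, then its root machine is adjacent to $B_{\ell-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A new gadget has these properties by definition, except that it may be ready, in which case it is executed. Every blocker of a gadget holds a job outside the earlier reserved sets. So it is neither hungry nor a blocker of an earlier gadget.

Every new bundle is taken from the sets $C_f$ of the current gadget, at a time when all other listed gadgets precede it. So it avoids their reserved sets. Only the gadget of $g$ loses a blocker, and Lemma~\ref{lem:update} applies to that gadget. A reserved set can grow only in a major update, after which its gadget is last in the list. This proves (i).

By (ii) and Lemma~\ref{lem:span}, replacing inner players of the current gadget by their machines preserves $\spn(S\setminus A)$ for every union $A$ of groups before its inner set. By the choice of $g$, replacing $g$ by $e_0$ does the same for every union of groups before that of $g$. Every surviving inner set precedes the group of $g$ or equals it. In the second case (R3) keeps the remaining pairs robust. A gadget whose age increases joins the end of the preceding class and acquires no new preceding group. This proves (ii) and (iii).
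\end{proof}

\subsection{Proving Theorem \ref{thm:main}}
We first show that a guess satisfying (A) is never rejected. By Lemmas~\ref{lem:pay} and~\ref{lem:inv}, we have $w(W_\ell)\le(15+\eps)|B_\ell|$ for every $\ell$. So Lemma~\ref{lem:exist} gives $\eps\mu(B_\ell)/2$ root machines in $O$, all adjacent to $B_\ell$. If $\ell$ is saturated, none of them is adjacent to $B_{\ell-1}$, and so
\[
\mu(B_{\ell-1})\le(1-\eps/2)\,\mu(B_\ell).
\]
Since $\mu(B_0)\ge1$ and $\mu(B_L)\le m$, the levels $1,\dots,L$ cannot all be saturated.

Next we bound the running time, for any guess. For each of the $LK$ classes, in order, write down its number of gadgets and then the negative of its number of blockers. An iteration that does not end the phase finishes with one of three events: a gadget is appended, a minor update removes a blocker, or a major update moves a gadget into the preceding class. In each case the class concerned improves and all earlier classes are unchanged. So the sequence increases lexicographically. Each entry takes at most $m+1$ values, and hence a phase has at most $(m+1)^{2LK}=m^{O(\log m)}$ iterations. Each takes polynomial time by Lemma~\ref{lem:find}, and there are at most $m$ phases.

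Every guess $T\le\OPT$ succeeds, so binary search over the integers finds a successful guess $T\ge\OPT$. The resulting allocation has value at least $(1-\eps)\OPT/(17/5+6\eps)$. Rescaling $\eps$ proves the theorem. \qed

\section{Clustered instances in polynomial time}\label{sec:cluster}
\subsection{Adapting the gadgets to divisible jobs}
For the EAP, the bases are the sets with one machine from each cluster. This is the matroid obtained by giving each cluster $D$ its own $|D|-1$ big jobs, eligible on all of $D$. A machine is now adjacent only to the player of its own cluster, and pairs within distinct clusters are always robust.

Put $\tau=5/2+3\eps$ and scale the guess to $\tau+7\eps$. Cap the sizes at $5m$ and cut the jobs into polynomially many pieces of size at most $\eps$, which we treat as the small jobs. By the theorem of Bez\'akov\'a and Dani \cite{BD}, a fractional allocation of value $z$ can be rounded to an integral one of value at least $z-\max_j p_j$. So, after rounding sizes as in Section~\ref{sec:states}, (A) holds for every guess that is at most the optimum.

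Put $\alpha=10/(1+2\eps)$, and use the weights $w_j=\alpha p_j$ and $u_j=\alpha p_j/2$. A lean set has size less than $1+\eps$, so parts (a)--(c) of Lemma~\ref{lem:weights} hold. We now call a plan cheap if
\[
w(F'_f)-u(X'_f)\le\alpha(1/2+\eps).
\]
Lemma~\ref{lem:plan} remains true. If $p(F_f)+p(I_f)\le3/2$, then $p(X_f)\ge1$ and the open plan is cheap. Otherwise $p(I_f)>1/2$. A minimal $F'_f$ with $p(F'_f)+p(I_f)\ge1$ then has size less than $1/2+\eps$, and we take $X'_f=\emptyset$.

Inequality \eqref{eq:inner} also remains true, since $\alpha(1+\eps)+\alpha(1/2+\eps)\le15$. Lemmas~\ref{lem:many}, \ref{lem:update}, \ref{lem:exist} and~\ref{lem:find} use no other property of the weights.

\subsection{Forming a family of gadgets}
Put $\kappa^*=\kappa(t^*)$ and $K_1=65K+75K/\kappa^*$. Let $(B,W)$ be a context with $|B|=N$ and $w(W)\le(15+2\eps)N$. We choose $k_0=\lceil\eps N/(2K_1)\rceil$ gadgets one after another, without changing the state.

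Let $C$ be the union of the sets $C_f$ chosen so far. Let $Y$ consist of $C$, the bundles of the inner players chosen so far, and the bundles of the players that hold at least $\kappa^*$ of $C$. After $k<k_0$ gadgets we have $w(Y)\le K_1k\le\eps N$ and $k<\eps N/2$. Under (A), Lemma~\ref{lem:exist} therefore gives a gadget for $(B,W\cup Y)$ whose root machine lies in a new cluster. If we find none, we reject the guess.

The gadgets of this family have disjoint sets $C_f$ and disjoint inner sets. Each inner player holds less than $\kappa^*$ in total of the sets of the other gadgets. The targets will stay reserved for as long as their gadgets are kept.

\begin{lemma}\label{lem:family}
Consider, at any later time, $k$ gadgets of the family that are settled and not ready. Let $B'$ and $W'$ be the unions of their blocker sets and of their reserved sets. Then $|B'|\ge k$ and $w(W')\le(15+\eps)|B'|$.
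\end{lemma}
\begin{proof}
Each gadget distributes a charge of at least $\Lambda/2$ according to Lemma~\ref{lem:many}. Either it charges $1$ to each inner player, or it charges $p(M_g\cap T_f)/\kappa$ to each $g\notin V$, for the node $f$ given by that lemma.

A player receives at most $1$ in the first way. A player charged in the second way has kept its bundle since the family was formed, because targets are reserved and new targets have no outside holders. Consider the last gadget of the family in whose sets it holds a job. That gadget charges it less than $1$, by (G5). It holds less than $\kappa^*$ of the sets of all earlier gadgets, so they together charge it less than $1$.

Hence $\sum\Lambda\le6|B'|$, where the sum is over the $k$ gadgets. This gives $|B'|\ge k$ and $\sum15t\le0.45\,\eps|B'|$. Now add up \eqref{eq:inner}. Blockers that are inner in none of these gadgets pay for their jobs in the sets $X'_f$ as in Lemma~\ref{lem:pay}. Each other blocker contributes at most $5\kappa^*\le\eps/10$ to the sum of the $u(X'_f)$. The bound follows.
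\end{proof}

\subsection{Releasing players in batches}
Put
\[
\rho=\frac{\eps}{200K},\qquad \beta=\frac{\rho^K\eps}{2K_1},\qquad \gamma=\frac{\eps\beta}{64}.
\]
The procedure $\textsc{Release}(B,W)$ takes a context with $w(W)\le(15+2\eps)N$, where $N=|B|$. It changes the state so that at least $\gamma N$ players of $B$ are released. Every bundle it creates has size at least $1-\eps$ and avoids $W$.

The procedure forms a family as above and then works in epochs. An epoch begins with some number $k$ of gadgets, initially $k_0$. We delete the nodes of released inner players and settle all $k$ gadgets, repeating this until no further node is deleted. All of them become \emph{active}. We then repeat the following steps.
\begin{enumerate}
\item Update the active gadgets. A gadget whose update is major is not settled now, but becomes \emph{waiting}. If an active gadget is ready, execute it by replacing the current player of its root cluster, remove it, and repeat this step.
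\item If at least $\gamma N$ players of $B$ have been released, return.
\item If at least $\rho k$ gadgets are waiting, discard the active ones and begin a new epoch with the waiting ones.
\item Otherwise call $\textsc{Release}(B^\circ\cup B',\,W\cup W'\cup W'')$. Here $B^\circ$ is the set of unreleased players of $B$. The sets $B'$ and $W'$ are the blockers and reserved jobs of the active gadgets, and $W''$ is the union of the sets $C_f$ of the waiting gadgets.
\end{enumerate}

\begin{lemma}\label{lem:release}
Under (A), the procedure meets its specification. For every guess it stops in polynomial time.
\end{lemma}
\begin{proof}
We use downward induction on $N\le m$. A gadget takes new bundles only from its own sets $C_f$, so it never takes a job from the sets of another gadget. A recursive call avoids the reserved jobs of the active gadgets and all sets of the waiting ones. So the proof of Lemma~\ref{lem:update} applies to every update, and all new bundles avoid $W$.

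A gadget loses a node whenever it passes to a new epoch. Hence there are at most $K$ epochs, and $k\ge\rho^Kk_0\ge\beta N$ in each of them.

Consider Step 4. The root clusters are distinct, so fewer than $\gamma N$ gadgets have been executed. Fewer than $\rho k$ are waiting. Thus at least $k/2$ are active, and Lemma~\ref{lem:family} gives $|B'|\ge k/2$. The set $B'$ is disjoint from $B^\circ$, since its players hold jobs outside $W$. Also $|B^\circ|>(1-\gamma)N$ and $w(W'')\le50K\rho k=\eps k/4$. As $16\gamma N\le\eps k/4$, we get
\[
w(W\cup W'\cup W'')\le(15+2\eps)|B^\circ|+\frac{\eps k}{4}+(15+\eps)|B'|+\frac{\eps k}{4}\le(15+2\eps)\,|B^\circ\cup B'| .
\]
So the recursive call is legitimate, and its set of players has size at least $(1+\beta/4)N$.

Within an epoch $B^\circ\cup B'$ only shrinks, and each call removes at least a $\gamma$ fraction of it. Let $Q(x)$ be the largest total number of invocations arising from a call with at least $x$ players, with $Q(x)=0$ for $x>m$. Then
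\[
Q(x)\le1+K\sum_{j\ge0}Q\bigl((1+\beta/4)(1-\gamma)^{-j}x\bigr).
\]
Choose a constant $q$ with $K(1+\beta/4)^{-q}\le\frac12\bigl(1-(1-\gamma)^q\bigr)$. Induction gives $Q(x)\le2(m/x)^q$. The work between consecutive calls is polynomial.
\end{proof}

\subsection{Proving Theorem \ref{thm:eap}}
The optimum is zero if some cluster has no machine with an eligible job. Otherwise it lies between $1/m$ and $\sum_jp_j$, and we try the guesses $(1+\eps)^i/m$ in this range. For each guess, start with every player hungry. While the set $B$ of hungry players is nonempty, call $\textsc{Release}(B,\emptyset)$. By Lemma~\ref{lem:release} this takes polynomial time, and it succeeds for every guess that is at most the optimum.

The final base and its bundles define $s$ and $y$. The best solution found is within a factor $(1+\eps)(5/2+10\eps)/(1-\eps)$ of the optimum. Rescaling $\eps$ proves the theorem. \qed

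\section{Conclusion}\label{sec:end}
The ratio $3.4+\eps$, previously available for estimating the optimum, can be attained by an allocation found in quasi-polynomial time. We do not know how to do this in polynomial time. For general big jobs, an inner player of one gadget may be adjacent to the machines of many other gadgets, and the batches of Section~\ref{sec:cluster} then interfere with each other.

A substantially smaller ratio seems to need stronger gadgets. Inequality \eqref{eq:cheap} is already tight in the limit for a node with four jobs of size just below $1$, of which one is free and one is held by a heavy inner player.

\end{document}
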